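\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,enumerate,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fZ}{\mathfrak{Z}}
\newcommand{\spH}{\mathcal{H}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\opL}{\mathfrak{L}}
\newcommand{\opC}{\mathfrak{C}}
\newcommand{\opP}{\mathfrak{P}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\xo}{x^{\circ}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
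\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{Prox}
\DeclareMathOperator{\fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Overall Convexity on the Constraint Set Suffices for\\ Proximal Splitting of LiGME Models under Non-Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yata, Kume and Yamada expressed the minimizers of a generalized Moreau enhanced model with a non-quadratic data fidelity through the fixed points of an averaged nonexpansive operator. Their theorem requires a smooth part of the cost to be convex, with a $\beta$-Lipschitz gradient, on the entire space. We show that, given a strictly feasible point, both properties are needed only on the constraint set. If this set is bounded, the operator remains averaged, and convexity is needed only on a sublevel set of the fidelity. If it is unbounded, the iteration still converges to a global minimizer. The only change to the operator is that the gradient is replaced by an explicit extension. With $N\ge1$ simple projections and one gradient evaluation, the extension from a bounded constraint set is cocoercive with constant $1/[18\beta(1+\kappa^2/N^2)]$, where $\kappa$ is an aspect ratio of the constraint. A matching lower bound shows that this trade-off is optimal among deterministic procedures, up to an absolute factor. In a logistic model in dimension $n$, the admissible enhancement exceeds that of any box-based reformulation by a factor of at least $e^{\sqrt n}/9$.
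\end{abstract}

\begin{IEEEkeywords}
generalized Moreau enhancement, overall convexity, cocoercive extension, proximal splitting, oracle lower bound.
\end{IEEEkeywords}

\section{Introduction}
Suppose that a signal $x^\star\in\X$ is to be recovered from an observation $y$ of $Ax^\star$ corrupted by non-Gaussian noise, and that $\opL x^\star$ is known to be sparse. Yata, Kume and Yamada \cite{YKY} proposed the following \textit{linearly involved generalized Moreau enhanced (LiGME)} model for this task. Unlike \cite{YKY}, we allow the data fidelity $f$ to take the value $+\infty$.

\begin{problem}[LiGME model with a general data fidelity]\label{prob}
Let $\X,\Y,\Z,\widetilde\Z,\fZ$ be Euclidean spaces, and let the following be given (see Section~\ref{sec:notation} for terminology):
\begin{enumerate}[(a)]
\item a linear operator $\opC:\X\to\fZ$ and a simple closed convex set $\bC\subset\fZ$;
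\item a linear operator $A:\X\to\Y$ and $f\in\Gamma_0(\Y)$, differentiable on the interior of $\dom f$;
\item $\mu>0$, linear operators $\opL:\X\to\Z$ and $B:\Z\to\widetilde\Z$, and a coercive, prox-friendly $\Psi\in\Gamma_0(\Z)$ with $\dom(\Psi\circ\opL)\cap\opC^{-1}(\bC)\ne\emptyset$.
\end{enumerate}
Find a point in the set $\Sol$ of global solutions of
\begin{equation}\label{eq:model}
\operatorname*{minimize}_{\opC x\in\bC}\ J(x):=f(Ax)+\mu\Psi_B(\opL x),\qquad
\Psi_B:=\Psi-\min_{v\in\Z}\Big[\Psi(v)+\tfrac12\norm{B(\cdot-v)}^2\Big].
\end{equation}
\end{problem}

The main result of \cite{YKY}, its Theorem~2, writes $\Sol$ as a linear image of the fixed point set of an explicit averaged nonexpansive operator. Iterating that operator solves \eqref{eq:model} without inner loops. The theorem assumes that
\[
\fd(x):=f(Ax)-\frac{\mu}{2}\norm{B\opL x}^2
\]
is convex (the \textit{overall convexity condition}) and has a Lipschitz gradient, both on all of $\X$.

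For non-Gaussian noise this is a severe requirement. Convexity of $\fd$ on $\X$ forces $f(Ax)\ge\frac\mu2\norm{B\opL x}^2-O(1+\norm x)$. A fidelity of linear growth, such as the logistic or Huber loss, therefore admits only $B\opL=0$, which means no enhancement. The model \eqref{eq:model} does not depend on the values of $\fd$ outside the constraint set $\opC^{-1}(\bC)$. The algorithm does, because its iterates are infeasible, and projecting them onto $\opC^{-1}(\bC)$ is in general an optimization problem of its own. This leads to two questions.
\begin{enumerate}[(Q1)]
\item Do the conclusions of \cite[Theorem~2]{YKY} survive if its two hypotheses on $\fd$ hold only on the constraint set, or only on a part of it?
\item What does such a localization cost in projections and step sizes?
\end{enumerate}

Section~\ref{sec:pre} collects notation and two standard facts. Section~\ref{sec:main} first builds an explicit cocoercive extension $F$ of $\nabla\fd$ (Theorem~\ref{thm:ext}). Substituting $F$ for $\nabla\fd$ answers (Q1) in Theorem~\ref{thm:main}, which is our main result and contains \cite[Theorem~2]{YKY} as a special case. Without this substitution the answer is negative (Example~\ref{ex:fail}). Theorem~\ref{thm:lower} answers (Q2) for this approach: no deterministic extension procedure does better than $F$ by more than an absolute factor. Section~\ref{sec:app} quantifies the gain for logistic observations.

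\subsection*{Related works}
The regularizer in \eqref{eq:model} goes back to Selesnick \cite{selesnick} and to Abe, Yamagishi and Yamada \cite{LiGME}, and constraints were added in \cite{cLiGME}. Zhang and Yamada \cite{ZY} treated general fidelities by a difference-of-convex algorithm with inner loops and subsequential convergence. Closest to this paper is \cite[Proposition~2]{YKY}, which relaxes the Lipschitz hypothesis for a separable $f$ by continuing it quadratically outside a box. The extended version \cite{YKY2} also reformulates $f$ when it is well behaved only on the constraint set. We extend the vector field $\nabla\fd$ instead, and the extension need not be a gradient. This is enough because, as in \cite{condat,vu}, the splitting only uses cocoercivity. Primal-dual line searches such as \cite{atenas} address the lack of Lipschitz continuity rather than the lack of convexity.

A cocoercive extension always exists by Kirszbraun's theorem, but formulas such as those in \cite{BW} require an optimization over the whole graph of the operator. If the projection onto the constraint set itself is available, one can use the normal map, whose cocoercivity was studied in \cite{ZL}, or three-operator splitting \cite{DY}. Here only $P_{\bC}$ is available.

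We borrow three devices. Shrinking toward a strictly feasible point is used in \cite{robinson,renegar,mhammedi}. The recursion \eqref{eq:rec} is the primal-dual iteration of \cite{CP,LV} for a feasibility problem. The lower bound uses a chain of hidden directions, as in \cite{nemirovsky,WS}. To our knowledge, it is new that a fixed number of such steps yields an \textit{exactly} cocoercive extension, and the optimal constant of such an extension has not been determined before.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}\label{sec:notation}
All spaces are nonzero and finite-dimensional. For a linear operator $L$, we write $L^*$ for its adjoint and $\norm L$ for its operator norm. If $L$ is self-adjoint and positive semidefinite, $\norm u_L^2:=\ip u{Lu}$. The closed ball with center $x$ and radius $r\in(0,\infty]$ is $\ball(x,r)$, and $s_+:=\max\{s,0\}$.

The class $\Gamma_0$ consists of the proper lower semicontinuous convex functions. For $\Psi\in\Gamma_0$, the symbols $\partial\Psi$, $\Psi^*$ and $\prox_\Psi$ denote the subdifferential, the conjugate and the proximity operator. We call $\Psi$ \textit{coercive} if its sublevel sets are bounded, and \textit{prox-friendly} if $\prox_{\gamma\Psi}$ is computable for all $\gamma>0$. A closed convex set $\bC$, with indicator function $\iota_{\bC}$, is \textit{simple} if its projection $P_{\bC}$ is computable. When two points $x,x'$ are under discussion, $\Delta x:=x-x'$, and $\Delta G:=G(x)-G(x')$ for any map $G$.

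\subsection{Selected tools in fixed point theory}
A map $G$ is \textit{$1/\beta$-cocoercive} on a set $K$ if $\norm{\Delta G}^2\le\beta\ip{\Delta G}{\Delta x}$ for all $x,x'\in K$. It is then monotone and $\beta$-Lipschitz on $K$. The map $\Id-P_{\bC}$ is $1$-cocoercive.

\begin{fact}[Baillon--Haddad theorem on convex sets \cite{PV}]\label{fact:BH}
If a differentiable function is convex on an open convex set and its gradient is $\beta$-Lipschitz there, then its gradient is $1/\beta$-cocoercive there. By continuity, the same holds on any convex set with nonempty interior.
\end{fact}

\begin{fact}[See {\cite[Chapters 4 and 5]{BC}}]\label{fact:KM}
An operator $T$ is $\alpha$-averaged nonexpansive, with $\alpha\in(0,1)$, if and only if
\begin{equation}\label{eq:avg}
\norm{Th-Th'}^2\le\norm{h-h'}^2-\tfrac{1-\alpha}{\alpha}\norm{(h-Th)-(h'-Th')}^2
\end{equation}
for all $h,h'$. In that case its fixed point set $\fix T$ is convex. If $T$ is merely continuous, $\fix T\neq\emptyset$, $h_{k+1}=Th_k$, and \eqref{eq:avg} holds for all $h=h_k$ and $h'\in\fix T$, then $(h_k)$ converges to a point of $\fix T$.
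\end{fact}
For the last assertion, note that $(h_k)$ is bounded and $h_k-Th_k\to0$. Any cluster point is thus a fixed point, and the distance to it is nonincreasing.

\section{Localized conditions for Problem \ref{prob} and iterative algorithm}\label{sec:main}
\subsection{Localized overall convexity and extension of the gradient}

\begin{assumption}\label{ass}
In Problem~\ref{prob}, a closed convex set $\bD\supset\bC$, a point $\xo\in\X$, a radius $r\in(0,\infty]$ with $\ball(\opC\xo,r)\subset\bD$, and a level $t\in(-\infty,\infty]$ are given. With
\[
\Omega:=\opC^{-1}(\bD),\qquad \Omega_t:=\{x\in\Omega\mid f(Ax)\le t\},
\]
the following hold.
\begin{enumerate}[(i)]
\item $A(\Omega)$ lies in the interior of $\dom f$, and $\nabla\fd$ is $\beta$-Lipschitz on $\Omega$ for some $\beta>0$.
\item $\fd$ is convex on $\Omega_t$. If $t<\infty$, then $\Omega$ is bounded and $f(Ax)<t$ for all $x\in\Sol\cup\{\xo\}$.
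\item $\Sol\ne\emptyset$.
\item $\partial(\mu\Psi\circ\opL+\iota_{\bC}\circ\opC)(x)=\mu\opL^*\partial\Psi(\opL x)+\opC^*\partial\iota_{\bC}(\opC x)$ for all $x\in\Sol$.
\end{enumerate}
\end{assumption}

\begin{remark}[Comparison with existing conditions]\label{rem:ass}
\quad
\begin{enumerate}[(a)]
\item Assumption~1 of \cite{YKY} implies Assumption~\ref{ass} with $(\bD,r,t)=(\fZ,\infty,\infty)$.
\item If $\opC\xo$ is interior to $\bC$, we can take $\bD=\bC$, so that $\Omega$ is the constraint set. If $\opC\xo$ is only in the relative interior of $\bC$, this applies after moving the origin to $\xo$ and restricting $\fZ$ to $\fZ_0:=\operatorname{span}(\bC-\opC\xo)$ and $\X$ to $\opC^{-1}(\fZ_0)$. For an arbitrary feasible $\xo$, we can take $\bD=\bC+\ball(0,r)$ with any $r>0$.
\item Since $\Psi_B\ge0$, we have $f\circ A\le J$. Hence the inequalities in (ii) hold whenever $t>\max\{f(A\xo),J(x')\}$ for some feasible $x'$.
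\item Appending to $(\opC,\bC,\bD)$ a constraint that holds strictly on $\Sol\cup\{\xo\}$ affects neither $\Sol$ nor (iv). Appending a ball makes $\Omega$ bounded when $\Sol$ is bounded. Singularities of $f$ can be cut off in the same way. For the Poisson fidelity $f(u)=\sum_i(u_i-y_i+y_i\log(y_i/u_i))$ with $y_i>0$, the inequality $f(Ax)<t$ implies $[Ax]_i>y_ie^{-1-t/y_i}$, and appending these bounds yields (i).
\end{enumerate}
\end{remark}

The construction moves $x$ to a point where the gradient can be trusted, and then adds a monotone term that compensates for the move. The next lemma states how much compensation is enough.

\begin{lemma}[Compensated radial extension]\label{lem}
Let $R,\beta>0$, $\ell\ge0$ and $U,K\subset\X$, and let $G:K\to\X$ be $1/\beta$-cocoercive. Suppose that $V,W:U\to\X$ and $c:U\to[0,\infty)$ satisfy, for all $x,x'\in U$,
\begin{gather}
(\norm{\Delta V}+R|\Delta c|)^2\le\ip{\Delta W}{\Delta x},\qquad \norm{\Delta W}^2\le\ell\ip{\Delta W}{\Delta x},\label{eq:comp}\\
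\pi(x):=\xo+\frac{x-V(x)-\xo}{1+c(x)}\in K.\label{eq:pi}
\end{gather}
Then $E:=G\circ\pi+\beta W$ satisfies $\norm{\Delta E}^2\le2\beta(1+\ell)\ip{\Delta E}{\Delta x}$ for every $x\in U$ and every $x'\in U$ with one of the following properties:
\begin{enumerate}[\upshape(A)]
\item $\pi(x')\in\ball(\xo,R)$;
\item $V(x')=0$, $c(x')=0$, and $G(x')=G(x'')$ for some $x''\in K\cap\ball(\xo,R)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $p:=\pi(x)$, $p':=\pi(x')$, $g:=G(p)-G(p')$ and $m:=\ip{\Delta W}{\Delta x}$. In case (A), put $x'':=p'$. From $x=V(x)+p+c(x)(p-\xo)$ and the same identity for $x'$, we get in both cases
\[
\Delta x=(p-p')+c(x)(p-x'')+\Delta V+\Delta c\,(x''-\xo).
\]
Also $g=G(p)-G(x'')$ in both cases, so $\ip g{p-x''}\ge0$. Cocoercivity and \eqref{eq:comp} give $\ip g{\Delta x}\ge\norm g^2/\beta-\norm g\sqrt m$. Therefore
\[
\ip{\Delta E}{\Delta x}\ge\frac{\norm g^2}{\beta}-\norm g\sqrt m+\beta m\ge\frac12\Big(\frac{\norm g^2}{\beta}+\beta m\Big).
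\]
By \eqref{eq:comp} and the Cauchy--Schwarz inequality, $\norm{\Delta E}^2\le(\norm g+\beta\sqrt{\ell m})^2\le\beta(1+\ell)(\norm g^2/\beta+\beta m)$, which finishes the proof.
\end{proof}

Fix $R>0$ and an integer $N\ge1$. We extend $\nabla\fd$ in two stages.

\textit{Stage 1 (from $\Omega_t$ to $\Omega$).} If $t=\infty$, set $F_1:=\nabla\fd$ and $\beta_1:=\beta$. Otherwise set, for $x\in\Omega$,
\[
c_1(x):=\frac{(f(Ax)-t)_+}{t-f(A\xo)},\qquad
\pi_1(x):=\xo+\frac{x-\xo}{1+c_1(x)},\qquad
W_1(x):=\frac{R^2c_1(x)}{t-f(A\xo)}A^*\nabla f(Ax).
\]
As a product of Lipschitz maps on the compact set $\Omega$, the map $W_1$ has a Lipschitz constant $\ell_1>0$. Set
\[
F_1:=\nabla\fd\circ\pi_1+\beta W_1,\qquad \beta_1:=2\beta(1+\ell_1).
\]

\textit{Stage 2 (from $\Omega$ to $\X$).} If $r=\infty$, then $\Omega=\X$ and $t=\infty$, and we set $F:=\nabla\fd$, $\hb:=\beta$ and $\pi_2:=\Id$. This choice also covers $\opC=0$. Otherwise let $\gamma:=\norm\opC^{-2}$ and $\kappa:=R\norm\opC/r$. Given $x\in\X$, start from $(q_0,b_0):=(x,0)$ and compute
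\begin{equation}\label{eq:rec}
b_{j+1}:=(\Id-P_{\bC})\big(b_j+\opC(q_j-\gamma\opC^*b_j)\big),\qquad
q_{j+1}:=q_j-\gamma\opC^*b_{j+1}\qquad(0\le j<N).
\end{equation}
With $\bar q:=\frac1N\sum_{j=0}^{N-1}(q_j-\gamma\opC^*b_j)$, set
\begin{gather}
c_2(x):=\frac{\norm{b_N}}{Nr},\qquad
\pi_2(x):=\xo+\frac{\bar q-\xo}{1+c_2(x)},\qquad
W_2(x):=4(x-\bar q)+\frac{4\kappa^2}{N^2}(x-q_N),\notag\\
F:=F_1\circ\pi_2+\beta_1W_2,\qquad \hb:=18\beta_1\Big(1+\frac{\kappa^2}{N^2}\Big).\label{eq:F}
\end{gather}

\begin{theorem}[Explicit cocoercive extension]\label{thm:ext}
Under Assumption~\ref{ass}, the following hold.
\begin{enumerate}[\upshape(a)]
\item $\pi_2(\X)\subset\Omega$, the map $F$ is well defined and continuous on $\X$, and $F=\nabla\fd$ on $\opC^{-1}(\bC)\cap\Omega_t$.
\item If $r=\infty$ or $\Omega\subset\ball(\xo,R)$, then for all $x,x'\in\X$,
\begin{equation}\label{eq:coco}
\norm{F(x)-F(x')}^2\le\hb\,\ip{F(x)-F(x')}{x-x'}.
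\end{equation}
\item Let $t=\infty$. Then \eqref{eq:coco} holds for all $x\in\X$ if $\pi_2(x')\in\ball(\xo,R)$. It also holds for all $x\in\X$ if $\opC x'\in\bC$ and $\nabla\fd(x')=\nabla\fd(x'')$ for some $x''\in\Omega\cap\ball(\xo,R)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The set $\Omega_t$ is convex and has $\xo$ in its interior, so $\nabla\fd$ is $1/\beta$-cocoercive on it by Fact~\ref{fact:BH}. This settles the case $r=\infty$. For $r<\infty$ we verify \eqref{eq:comp} and \eqref{eq:pi} for each stage.

\textit{Stage 1, with $t<\infty$, $(U,K)=(\Omega,\Omega_t)$ and $V=0$.} The point $\pi_1(x)$ lies on the segment $[\xo,x]\subset\Omega$. If $c_1(x)=0$, then $\pi_1(x)=x\in\Omega_t$. Otherwise convexity of $f$ gives
\[
f(A\pi_1(x))\le\frac{f(Ax)+c_1(x)f(A\xo)}{1+c_1(x)}=t.
\]
Thus \eqref{eq:pi} holds. The gradient inequality for $f$ gives $\ip{W_1(x)}{x-x'}\ge R^2c_1(x)(c_1(x)-c_1(x'))$. Adding the same inequality with $x$ and $x'$ exchanged gives the first part of \eqref{eq:comp}. The second part, with $\ell=\ell_1$, follows from Fact~\ref{fact:BH}, because $W_1$ is the gradient of the convex function $R^2c_1^2/2$.

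\textit{Stage 2, with $(U,K)=(\X,\Omega)$ and $V(x)=x-\bar q$.} By \eqref{eq:rec}, each point $b_j-b_{j+1}+\opC(q_j-\gamma\opC^*b_j)$ is a value of $P_{\bC}$. Averaging over $j$ gives $\opC\bar q-b_N/N\in\bC$. Let $c:=c_2(x)$. If $c=0$, then $\opC\pi_2(x)=\opC\bar q\in\bC$. Otherwise
\[
\opC\pi_2(x)=\frac1{1+c}\Big(\opC\bar q-\frac{b_N}N\Big)+\frac c{1+c}\Big(\opC\xo+\frac{b_N}{Nc}\Big)\in\bD,
\]
since $\norm{b_N}/(Nc)=r$. Thus \eqref{eq:pi} holds.

Now regard $q_j$, $b_j$ and $\bar q$ as functions of $x$, and put $Q:=\Id-\gamma\opC\opC^*$, so that $0\preceq Q\preceq\Id$. Cocoercivity of $\Id-P_{\bC}$ gives
\[
2\norm{\Delta b_{j+1}}^2\le2\ip{\Delta b_{j+1}}{\opC\Delta q_j+Q\Delta b_j}
\le2\ip{\Delta b_{j+1}}{\opC\Delta q_j}+\norm{\Delta b_{j+1}}_Q^2+\norm{\Delta b_j}^2.
\]
Insert this into $\norm{\Delta q_{j+1}}^2=\norm{\Delta q_j}^2-2\gamma\ip{\Delta b_{j+1}}{\opC\Delta q_j}+\gamma^2\norm{\opC^*\Delta b_{j+1}}^2$ and use $\norm b_Q^2+\gamma\norm{\opC^*b}^2=\norm b^2$. By induction,
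\begin{equation}\label{eq:ne}
\norm{\Delta q_{j+1}}^2+\gamma\norm{\Delta b_{j+1}}^2\le\norm{\Delta q_j}^2+\gamma\norm{\Delta b_j}^2\le\norm{\Delta x}^2.
\end{equation}
Since $-\gamma\opC^*b_j=q_j-q_{j-1}$ for $j\ge1$, we have $N\bar q=q_{N-1}+\sum_{j=1}^{N-1}q_j$. So $\bar q$ is a convex combination of the $q_j$, and $\norm{\Delta\bar q}\le\norm{\Delta x}$. With $Y(x):=x-q_N$, this inequality and \eqref{eq:ne} read
\[
\norm{\Delta V}^2\le2\ip{\Delta V}{\Delta x},\qquad
\norm{\Delta Y}^2+\gamma\norm{\Delta b_N}^2\le2\ip{\Delta Y}{\Delta x}.
\]
Put $\lambda:=\kappa^2/N^2$. Then $W_2=4(V+\lambda Y)$ and $R^2|\Delta c_2|^2\le\lambda\gamma\norm{\Delta b_N}^2$. Hence
\[
\ip{\Delta W_2}{\Delta x}\ge2\big(\norm{\Delta V}^2+\lambda\norm{\Delta Y}^2+R^2|\Delta c_2|^2\big),
\qquad
\norm{\Delta W_2}^2\le16(1+\lambda)\big(\norm{\Delta V}^2+\lambda\norm{\Delta Y}^2\big).
\]
This proves \eqref{eq:comp} with $\ell=8(1+\lambda)$, for which $2(1+\ell)\le18(1+\lambda)$.

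All maps above are continuous. If $\opC x\in\bC$, then $b_j=0$ and $q_j=x$ for all $j$, so $V$, $c_2$ and $W_2$ vanish at $x$ and $F(x)=F_1(x)$. As $F_1=\nabla\fd$ on $\Omega_t$, we obtain (a). For (b), apply case (A) of Lemma~\ref{lem} to Stage~1 (if $t<\infty$) and then to Stage~2 with $G=F_1$. For (c), apply cases (A) and (B) to Stage~2 with $G=\nabla\fd$.
\end{proof}

\begin{remark}[Choice of $N$]
The number $N$ is fixed in advance, and \eqref{eq:rec} has no accuracy requirement. For $N=1$ there is no loop at all. If also $t=\infty$, the factor $4$ in $W_2$ can be dropped, which gives
\[
F(x)=\nabla\fd\Big(\xo+\frac{x-\xo}{1+\dist(\opC x,\bC)/r}\Big)+\frac{\beta R^2}{r^2}\,\opC^*(\Id-P_{\bC})(\opC x),\qquad\hb=2\beta(1+\kappa^2).
\]
Indeed, \eqref{eq:comp} then holds with $V=0$ and $\ell=\kappa^2$ by cocoercivity of $\Id-P_{\bC}$. At the other end, $N=\lceil\kappa\rceil$ gives $\hb\le36\beta_1$.
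\end{remark}

\subsection{Proximal splitting type algorithm with convergence to a global minimizer}
We now insert $F$ into the operator of \cite{YKY} and keep its step size rule, with $\hb$ in place of $\beta$.

\begin{theorem}[Fixed point translation under localized conditions]\label{thm:main}
Let Assumption~\ref{ass} hold, let $N\ge1$, and suppose that one of the following holds:
\begin{enumerate}[\upshape(R1)]
\item $r=\infty$, or $\Omega\subset\ball(\xo,R)$;
\item $t=\infty$ and $\Sol\cap\ball(\xo,R)\ne\emptyset$.
\end{enumerate}
For $\sigma,\tau>0$, define $T:(x,v,w,z)\mapsto(\xi,\zeta,\eta,\varsigma)$ on $\spH:=\X\times\Z\times\Z\times\fZ$ by
\begin{align*}
\xi&:=x-\tfrac1\sigma F(x)-\tfrac\mu\sigma(\opL^*B^*Bv+\opL^*w+\opC^*z),\\
\zeta&:=\prox_{\frac\mu\tau\Psi}\big[v+\tfrac\mu\tau B^*B(\opL(2\xi-x)-v)\big],\\
\eta&:=(\Id-\prox_\Psi)(\opL(2\xi-x)+w),\\
\varsigma&:=(\Id-P_{\bC})(\opC(2\xi-x)+z),
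\end{align*}
and let $\Xi(x,v,w,z):=x$. Then the following hold.
\begin{enumerate}[\upshape(a)]
\item $\Sol=\Xi(\fix T)$.
\item Put $\rho:=1/\max\{\hb,\mu\norm B^2\}$, $\nu:=\mu\norm{B^*B\opL}$ and $\sigma_0:=\sigma-\mu\norm{\opL^*\opL+\opC^*\opC}$. Suppose that
\begin{equation}\label{eq:step}
\tau>\frac1{2\rho},\qquad\sigma_0>\frac{2\rho\nu^2+\tau}{2\rho\tau-1}.
\end{equation}
Then
\[
\opP:=\begin{bmatrix}
\sigma\Id&-\mu\opL^*B^*B&-\mu\opL^*&-\mu\opC^*\\
-\mu B^*B\opL&\tau\Id&0&0\\
-\mu\opL&0&\mu\Id&0\\
-\mu\opC&0&0&\mu\Id
\end{bmatrix}\succ0,\qquad
\theta:=\frac{\sigma_0+\tau}{\rho(\sigma_0\tau-\nu^2)}\in(0,2).
\]
Under {\upshape(R1)}, $T$ is $\frac2{4-\theta}$-averaged nonexpansive for the norm $\norm\cdot_{\opP}$. Under {\upshape(R2)}, the corresponding inequality \eqref{eq:avg} holds for all $h\in\spH$ and $h'\in\fix T$.
\item Under \eqref{eq:step}, for every $h_0\in\spH$ the sequence $h_{k+1}:=Th_k$ converges to a fixed point of $T$. Both $x_k:=\Xi(h_k)$ and $\pi_2(x_k)$ converge to the same global minimizer of \eqref{eq:model}. If $\bD=\bC$, every $\pi_2(x_k)$ satisfies the constraint.
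\end{enumerate}
\end{theorem}
\begin{proof}
\textit{Step 1: decomposition of $J$.} As in \cite{LiGME,YKY2}, we split off a convex part. For $u\in\widetilde\Z$ let
\[
\Phi(u):=\max_{v\in\Z}\big[\ip u{Bv}-\tfrac12\norm{Bv}^2-\Psi(v)\big].
\]
The maximum is attained because $\Psi$ is coercive. The maximizers are the solutions of $B^*(u-Bv)\in\partial\Psi(v)$, and each satisfies $Bv\in\partial\Phi(u)$. If $v,v'$ are maximizers for $u,u'$, monotonicity of $\partial\Psi$ gives $\norm{Bv-Bv'}\le\norm{u-u'}$. Hence $0\le\Phi(u')-\Phi(u)-\ip{Bv}{u'-u}\le\norm{u'-u}^2$, so $\Phi$ is differentiable with $\nabla\Phi(u)=Bv$. Expanding the square in $\Psi_B$ yields
\[
J+\iota_{\bC}\circ\opC=\fd+\psi,\qquad
\psi:=\mu\Psi\circ\opL+\iota_{\bC}\circ\opC+\mu\Phi\circ B\opL\in\Gamma_0(\X).
\]

\textit{Step 2: fixed points.} A point $(x,v,w,z)$ is fixed by $T$ exactly when
\begin{gather*}
B^*B(\opL x-v)\in\partial\Psi(v),\qquad w\in\partial\Psi(\opL x),\qquad z\in\partial\iota_{\bC}(\opC x),\\
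F(x)+\mu(\opL^*B^*Bv+\opL^*w+\opC^*z)=0.
\end{gather*}
These conditions do not involve $\sigma$ or $\tau$. Every $x\in\Sigma:=\Xi(\fix T)$ is feasible and satisfies $-F(x)\in\partial\psi(x)$.

Let $x\in\Sol$. Then $x\in\Omega_t$, so $F(x)=\nabla\fd(x)$. First-order optimality gives $-\nabla\fd(x)\in\partial\psi(x)$. Step~1 and Assumption~\ref{ass}(iv) now provide $v,w,z$ as above, since $\partial\iota_{\bC}(\opC x)$ is a cone. Thus $x\in\Sigma$.

Conversely, let $x\in\Sigma\cap\Omega_t$. Then $-\nabla\fd(x)\in\partial\psi(x)$. Since $\fd$ is convex on $\Omega_t$, the point $x$ minimizes $\fd+\psi$ over $\Omega_t$. This set contains the nonempty set $\Sol$, so $x\in\Sol$. We have shown
\begin{equation}\label{eq:SZ}
\Sigma\cap\Omega_t=\Sol,
\end{equation}
which is (a) when $t=\infty$.

\textit{Step 3: the metric.} Condition \eqref{eq:step} gives $2\rho(\sigma_0\tau-\nu^2)>\sigma_0+\tau>0$, so $\theta\in(0,2)$. For $u=(u_x,u_v,u_w,u_z)\in\spH$, completing squares gives
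\[
\ip u{\opP u}\ge\sigma_0\norm{u_x}^2-2\nu\norm{u_x}\norm{u_v}+\tau\norm{u_v}^2+\mu\norm{u_w-\opL u_x}^2+\mu\norm{u_z-\opC u_x}^2.
\]
The smallest eigenvalue of a positive definite $2\times2$ matrix is at least its determinant divided by its trace. Hence $\opP\succ0$ and
\begin{equation}\label{eq:P}
\norm{u_x}^2+\norm{u_v}^2\le\rho\theta\norm u_{\opP}^2.
\end{equation}

\textit{Step 4: \eqref{eq:coco} implies \eqref{eq:avg}.} This is the usual forward-backward estimate \cite{condat,vu}. By Moreau's identity, the definition of $T$ gives $\opP(h-Th)-(F(x),\mu B^*Bv,0,0)\in M(Th)$, where
\[
M(x,v,w,z):=\mu\big(\opL^*B^*Bv+\opL^*w+\opC^*z,\ \partial\Psi(v)-B^*B\opL x,\ \partial\Psi^*(w)-\opL x,\ \partial\iota_{\bC}^*(z)-\opC x\big).
\]
The operator $M$ is the sum of a subdifferential and a skew linear map, so it is monotone. Take $h=(x,v,w,z)$ and $h'=(x',v',w',z')$ such that $x,x'$ satisfy \eqref{eq:coco}, and put $u:=(h-Th)-(h'-Th')$. Since $Th-Th'=h-h'-u$,
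\begin{align*}
\ip{\opP u}{Th-Th'}&\ge\ip{\Delta F}{\Delta x-u_x}+\mu\ip{B(v-v')}{B(v-v'-u_v)}\\
&\ge-\tfrac{\hb}4\norm{u_x}^2-\tfrac\mu4\norm{Bu_v}^2\ \ge\ -\tfrac\theta4\norm u_{\opP}^2,
\end{align*}
where the last step uses \eqref{eq:P}. Consequently
\[
\norm{Th-Th'}_{\opP}^2=\norm{h-h'}_{\opP}^2-\norm u_{\opP}^2-2\ip{\opP u}{Th-Th'}
\le\norm{h-h'}_{\opP}^2-\big(1-\tfrac\theta2\big)\norm u_{\opP}^2.
\]
This is \eqref{eq:avg} with $\alpha=2/(4-\theta)$.

\textit{Step 5: conclusion.} Under (R1), part (b) follows from Step~4 and Theorem~\ref{thm:ext}(b). Under (R2), take $x''\in\Sol\cap\ball(\xo,R)$ and any $x'\in\Sigma=\Sol$. Monotonicity of $\partial\psi$ gives $\ip{\nabla\fd(x')-\nabla\fd(x'')}{x'-x''}\le0$. Cocoercivity on $\Omega$ then gives $\nabla\fd(x')=\nabla\fd(x'')$, so Theorem~\ref{thm:ext}(c) and Step~4 prove (b).

It remains to prove (a) for $t<\infty$. Then (R1) holds, so $\Sigma$ is convex by (b) and Fact~\ref{fact:KM}. Suppose that some $x\in\Sigma$ has $f(Ax)>t$. The segment from $x$ to a point of $\Sol$ then contains a point $\tilde x\in\Sigma$ with $f(A\tilde x)=t$. By \eqref{eq:SZ}, $\tilde x\in\Sol$, contrary to Assumption~\ref{ass}(ii). Thus $\Sigma\subset\Omega_t$, and (a) follows from \eqref{eq:SZ}.

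Finally, (c) follows from Fact~\ref{fact:KM}, because $T$ and $\pi_2$ are continuous, $\pi_2$ fixes feasible points, and $\pi_2(\X)\subset\Omega$.
\end{proof}

\begin{remark}[Comparison with existing algorithms]
For $(\bD,r,t)=(\fZ,\infty,\infty)$, Theorem~\ref{thm:main} is \cite[Theorem~2]{YKY}, with the same operator and constants. For $\bD=\bC$, $t=\infty$ and $N=1$, an iteration uses one more projection onto $\bC$ than in \cite{YKY} and evaluates $\nabla\fd$ once, at a feasible point. A finite level $t$ adds one evaluation each of $f$ and $\nabla f$. In contrast to \cite[Proposition~2]{YKY}, no separability, second derivative or box structure is needed.
\end{remark}

\begin{example}[The original operator fails under Assumption~\ref{ass}]\label{ex:fail}
Let $T_0$ be the operator of \cite{YKY}, that is, $T$ with $\nabla\fd$ in place of $F$. Let all spaces be $\R$, and let $A=\opL=\opC=\mu=1$ and $\bD=\bC$.
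\begin{enumerate}[(a)]
\item Take $\bC=[-1,0]$, $B=2$, $\Psi(x)=8|x+1|$ and $f(x)=2\min\{x,0\}^2-5x$. Then $\fd(x)=-2x_+^2-5x$, and Assumption~\ref{ass} holds with $(\xo,r,t)=(-\frac12,\frac12,\infty)$. We claim that for all $\sigma>1$ and $\tau>0$, the operator $T_0$ is not nonexpansive in any norm.

Near its fixed point $(0,-1,8,1)$, it preserves the plane $\{v=-1,\,w=8\}$. In the coordinates $x$ and $s:=z-1$, it acts by
\[
(x,s)\mapsto(\xi,\ s+2\xi-x),\qquad\xi=x+(4x_+-s)/\sigma.
\]
This map is injective, since its value determines $s-x$ and $\sigma\xi+s-x=(\sigma-1)x+4x_+$. Its Jacobian determinant is $1+3/\sigma$ for $x>0$ and $1-1/\sigma$ for $x<0$. It therefore multiplies the area of every convex body symmetric about the origin by $1+1/\sigma$, and cannot map a small ball of any norm into itself.

\item Take $\bC=[-20,20]$, $B=1$ and $\Psi=2|\cdot|$. Let $f(x)=\frac12(x-10)^2$ for $|x-10|\le1$, and $f(x)=|x-10|-\frac12$ otherwise. Here $\Psi_B(x)=2|x|-x^2/2$ for $|x|\le2$, and $\Psi_B(x)=2$ otherwise, so $\Sol=\{10\}$. Assumption~\ref{ass} holds with $(\xo,r,t)=(10,10,\frac12)$. The cost $J$ has a non-global strict local minimizer at $0$, and $(0,0,1,0)\in\fix T_0$. By Theorem~\ref{thm:main}, the iteration of $T$ gives $x_k\to10$ from every initial point.
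\end{enumerate}
\end{example}

For an unbounded $\Omega$, a radius satisfying (R2) need not be known in advance.

\begin{corollary}[Remedy for an unknown radius]
Let Assumption~\ref{ass} hold with $t=\infty$ and $r<\infty$. Start from any $R>0$ and $h_0\in\spH$, and iterate $T$ with $\tau=1/\rho$ and $\sigma_0=2(2\rho\nu^2+\tau)$. Whenever $\norm{\pi_2(x_k)-\xo}>R$, double $R$, update $F,\rho,\sigma,\tau$, and restart from $h_0$. Then only finitely many restarts occur, and $x_k$ converges to a point of $\Sol$.
\end{corollary}
\begin{proof}
Steps 1--4 above do not use (R1) or (R2). They show that $\Xi(\fix T)=\Sol$, and $\fix T$ does not depend on $R$ because $F=\nabla\fd$ at feasible points. Until a restart occurs, Theorem~\ref{thm:ext}(c) with $x'=x_k$ and Step~4 give \eqref{eq:avg} for $h_k$ and every fixed point. Fix $h^*\in\fix T$ and $x^*:=\Xi(h^*)$. Within each run, \eqref{eq:P} gives
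\[
\norm{x_k-x^*}^2\le2\rho\norm{h_0-h^*}_{\opP}^2\le M_0^2.
\]
Here $M_0$ is independent of the run, because $\rho\opP$ stays bounded as $R$ grows. The map $x\mapsto\bar q$ is nonexpansive and fixes $x^*$, so $\norm{\pi_2(x_k)-\xo}\le M_0+\norm{x^*-\xo}$. No restart occurs once $R$ exceeds this bound, and Fact~\ref{fact:KM} applies to the last run.
\end{proof}

\subsection{Optimality of the extension}
The step sizes in \eqref{eq:step} are governed by $\hb$. We show that, for $\bD=\bC$ and $t=\infty$, the value \eqref{eq:F} has the best possible order in both $\kappa$ and $N$.

Fix $\opC,\xo,r,R,\beta$. Call a pair $(\bC,\fd)$ \textit{admissible} if $\bC$ is closed and convex, $\ball(\opC\xo,r)\subset\bC$, $\Omega=\opC^{-1}(\bC)\subset\ball(\xo,R)$, and $\fd$ is convex on $\Omega$ with a $\beta$-Lipschitz gradient there. An \textit{$N$-call procedure} is a deterministic rule that receives $x\in\X$, makes at most $N$ adaptive queries, and returns a vector $\widetilde F(x)\in\X$. It knows $\opC,\xo,r,R,\beta$, and its computation is unrestricted. A query is either
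\begin{itemize}
\item a point of $\fZ$, answered by its projection onto $\bC$; or
\item a point of $\X$, answered by the values of $\fd$ and $\nabla\fd$ if the point lies in $\Omega$, and by ``infeasible'' otherwise.
\end{itemize}
Formula \eqref{eq:F} is an $(N+1)$-call procedure.

\begin{theorem}[Matching lower bound]\label{thm:lower}
For all $N\ge1$, $\kappa\ge7$ and $\beta>0$, there are $\X,\fZ,\opC,\xo,r,R$ with $R\norm\opC/r=\kappa$ such that the following holds. If an $N$-call procedure yields, for every admissible pair, a monotone $\beta'$-Lipschitz map $\widetilde F$ on $\X$ that equals $\nabla\fd$ on $\Omega$, then
\[
\beta'\ge\beta\max\Big\{1,\ 2^{-15}\frac{\kappa^2}{N^2}\Big\}.
\]
\end{theorem}
\begin{proof}
Let $\X:=\R\times\R^{4N}$, $\fZ:=\X^3$, $\opC x:=(x,x,x)$, $\xo:=(1,0)$, $R:=2$ and $r:=2\sqrt3/\kappa\le\frac12$. Choose $a\in(0,r]$ so small that
\[
s_0:=\frac a{8r\sqrt N}\le1,\qquad\epsilon:=a\sqrt N\le1.
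\]

\textit{Step 1: the instances.} For orthonormal $e_1,\dots,e_N\in\R^{4N}$, put
\[
l_1(u):=\ip{e_1}u-a,\qquad l_i(u):=\ip{e_i-e_{i-1}}u\quad(2\le i\le N).
\]
For $j=1,2$, let $E_j$ be the affine subspace on which $l_i=0$ for all $i\equiv j\pmod2$. The normals of these equations are mutually orthogonal, so
\begin{equation}\label{eq:proj}
P_{E_j}u=u-\sum_{i\equiv j}\frac{l_i(u)}{\norm{\nabla l_i}^2}\nabla l_i,\qquad
\sum_{j=1}^2\dist(u,E_j)^2\ge\frac12\sum_{i=1}^Nl_i(u)^2.
\end{equation}
Set $C_j:=\{(s,u)\in\X\mid\dist(u,E_j)\le4rs\}$ and $\bC:=C_1\times C_2\times\ball(\xo,2)$. For $(s,u)\in\ball(\xo,r)$ we have $\dist(u,E_j)\le r+a\le2r\le4rs$. Hence $\ball(\opC\xo,r)\subset\bC$, and clearly $\Omega\subset\ball(\xo,R)$. The admissible choice $\fd=\frac\beta2\norm\cdot^2$ shows that $\beta'\ge\beta$. For the other bound we use the admissible choices
\[
\fd_0:=0,\qquad\fd_1(s,u):=\tfrac\beta2(s_0-s)_+^2.
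\]

\textit{Step 2: the procedure cannot tell $\fd_0$ from $\fd_1$.} The set $C_j$ is the orthogonal product of $E_j$ and a circular cone. Thus $P_{C_j}(s,u)$ has the form $(s',P_{E_j}u+\alpha(u-P_{E_j}u))$, where $s'$ and $\alpha$ depend only on $s$ and $\norm{u-P_{E_j}u}$. In particular, this projection and membership in $C_j$ are determined by $s$, $u$ and $P_{E_j}u$.

Run the procedure on the input $x:=(s_0/2,0)$ with $\fd=\fd_0$, and choose the $e_i$ during the run. On receiving the $k$th query, choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to all $\R^{4N}$-components of the first $k$ queries. These are at most $4N-1$ conditions. If the procedure stops early, choose the remaining vectors by the same rule. Every component $u$ of the $k$th query then has $\ip{e_i}u=0$ for $i\ge k$, and hence $l_i(u)=0$ for $i>k$. By \eqref{eq:proj}, the $k$th answer depends only on $e_1,\dots,e_k$. All answers are therefore correct for the final set $\bC$.

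Every queried point $(s,u)\in\X$ has $\ip{e_N}u=0$, so $\sum_il_i(u)=-a$ and $\sum_il_i(u)^2\ge a^2/N$. If this point lies in $\Omega$, then $s\ge0$, and \eqref{eq:proj} gives $2(4rs)^2\ge a^2/(2N)$, that is, $s\ge s_0$. There $\fd_1$ and $\nabla\fd_1$ vanish. Hence the procedure returns the same vector $g=(g_1,g_2)\in\R\times\R^{4N}$ for $(\bC,\fd_0)$ and for $(\bC,\fd_1)$.

\textit{Step 3: comparison with feasible points.} The vector $u^*:=a\sum_ie_i$ lies in $E_1\cap E_2$ and has norm $\epsilon$. So $p_s:=(s,u^*)\in\Omega$ for $0\le s\le s_0$. For $\fd_0$, Lipschitz continuity between $x$ and $p_{s_0/2}$ gives $\norm g\le\beta'\epsilon$, whence $|\ip{g_2}{u^*}|\le\beta'\epsilon^2$. Monotonicity between $x$ and $p_0$ for $\fd_0$, and between $x$ and $p_{3s_0/4}$ for $\fd_1$, now gives
\[
\frac{s_0}2g_1+\beta'\epsilon^2\ge0,\qquad-\frac{s_0}4\Big(g_1+\frac{\beta s_0}4\Big)+\beta'\epsilon^2\ge0.
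\]
Adding twice the second inequality to the first yields
\[
\beta'\ge\frac{\beta s_0^2}{24\epsilon^2}=\frac\beta{1536\,r^2N^2}=\frac{\beta\kappa^2}{18432\,N^2}\ge2^{-15}\frac{\beta\kappa^2}{N^2}.\qedhere
\]
\end{proof}

\begin{remark}[Scope of the lower bound]
By Theorems~\ref{thm:ext} and~\ref{thm:lower}, an extension with a bounded number of calls has worst-case constant of order $\beta\kappa^2$, and order $\kappa$ calls are necessary and sufficient for a constant of order $\beta$. Theorem~\ref{thm:lower} concerns deterministic extensions that access $\fd$ only on the constraint set, in a dimension proportional to $N$. It is not a lower bound for all algorithms that solve \eqref{eq:model}.
\end{remark}

\section{Application to one-bit observations with logistic noise}\label{sec:app}
\subsection{Formulation via Problem \ref{prob}}
Let $n\ge4$, and let the rows $a_1,\dots,a_m\in\{-1,1\}^n$ of $A$ satisfy
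\begin{equation}\label{eq:mom}
\frac1m\sum_i\ip{a_i}u^2=\norm u^2,\qquad\frac1m\sum_i\ip{a_i}u^4\le3\norm u^4\qquad(u\in\R^n).
\end{equation}
This holds whenever the entries of a uniformly chosen row are unbiased and four-wise independent. Suppose that we observe $y_i=\operatorname{sign}(\ip{a_i}{x^\star}+\varepsilon_i)$ with independent standard logistic noise $\varepsilon_i$. The negative log-likelihood is $f(u)=\sum_i\log(1+e^{-y_iu_i})$.

Let $\opL$ be the first-order difference operator and $\Psi=\norm\cdot_1$. We bound the energy and the increments of the signal by taking
\[
\opC x:=(x,\opL x),\qquad\bD=\bC:=\ball(0,1)\times\big[-\tfrac2{\sqrt n},\tfrac2{\sqrt n}\big]^{n-1}.
\]
With $\xo=0$, $r=2/\sqrt n$ and $R=1$, we have $\kappa^2\le5n/4$.

\subsection{Admissible enhancement}
\begin{proposition}
In this setting the following hold.
\begin{enumerate}[\upshape(a)]
\item If $\mu\norm{B\opL}^2\le m/9$, then Assumption~\ref{ass} holds with $t=\infty$ and $\beta=m/4$, and Theorem~\ref{thm:main} applies under {\upshape(R1)}.
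\item Let $\widetilde f$ be any function that equals $f$ on a product of intervals containing $A(\Omega)$. If $\widetilde f\circ A-\frac\mu2\norm{B\opL\,\cdot}^2$ is convex on $\R^n$, then $\mu\norm{B\opL}^2\le me^{-\sqrt n}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Each summand of $f$ has second derivative $\omega(s):=1/(4\cosh^2(s/2))$, and $\frac14e^{-s^2/4}\le\omega(s)\le\min\{\frac14,e^{-|s|}\}$.

(a) Let $\norm u=1$ and $\norm x\le1$. Apply Jensen's inequality with the weights $\ip{a_i}u^2/m$, followed by the Cauchy--Schwarz inequality and \eqref{eq:mom}:
\[
\frac m4\ge\sum_i\omega(\ip{a_i}x)\ip{a_i}u^2\ge\frac m4\exp\Big(-\frac1{4m}\sum_i\ip{a_i}u^2\ip{a_i}x^2\Big)\ge\frac m4e^{-3/4}>\frac m9.
\]
Thus $0\preceq\nabla^2\fd\preceq\frac m4\Id$ on $\Omega$, which gives (i) and (ii). Compactness of $\Omega$ gives (iii). The sum and chain rules give (iv), since $\Psi$ is finite and $\opC\xo$ is interior to $\bC$.

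(b) The points $\pm a_i/\sqrt n$ lie in $\Omega$, so the product of intervals contains $[-\sqrt n,\sqrt n]^m$. For $0<s<\sqrt n$ and $x=(s,0,\dots,0)$, all entries of $Ax$ equal $\pm s$. Hence $\widetilde f\circ A=f\circ A$ near $x$, with Hessian $m\omega(s)\Id$ at $x$. Convexity forces $\mu\norm{B\opL}^2\le me^{-s}$, and we let $s\uparrow\sqrt n$.
\end{proof}

Part (b) covers the reformulation in \cite[Proposition~2]{YKY}, and it covers every other continuation of $f$ from a box. Theorem~\ref{thm:main} thus admits a value of $\mu\norm{B\opL}^2$ that is larger by a factor of at least $e^{\sqrt n}/9$. The price is polynomial in $n$: either $\hb=O(n\beta)$ with one extra projection per iteration, or $\hb\le36\beta$ with $O(\sqrt n)$ extra projections.

\section{Conclusion}
The fixed point translation of \cite{YKY} does not need convexity or Lipschitz continuity on the entire space. After the gradient is replaced by an explicit extension, it suffices to assume them on a strictly feasible constraint set, and in the bounded case to assume convexity on a sublevel set of the fidelity. The iteration then converges to a global minimizer, even in cases where the cost has other local minimizers. The extension from the constraint set has the optimal constant, of order $\beta(1+\kappa^2/N^2)$, among deterministic procedures that use $O(N)$ calls.

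\begin{thebibliography}{99}
\bibitem{YKY} W.~Yata, K.~Kume, and I.~Yamada, ``A convexity preserving nonconvex regularization for inverse problems under non-Gaussian noise,'' arXiv:2503.13287, 2025.
\bibitem{selesnick} I.~Selesnick, ``Sparse regularization via convex analysis,'' \emph{IEEE Trans. Signal Process.}, vol.~65, 2017.
\bibitem{LiGME} J.~Abe, M.~Yamagishi, and I.~Yamada, ``Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition,'' \emph{Inverse Problems}, vol.~36, 2020.
\bibitem{cLiGME} W.~Yata, M.~Yamagishi, and I.~Yamada, ``A constrained LiGME model and its proximal splitting algorithm under overall convexity condition,'' \emph{J. Appl. Numer. Optim.}, vol.~4, 2022.
\bibitem{ZY} Y.~Zhang and I.~Yamada, ``A unified framework for solving a general class of nonconvexly regularized convex models,'' \emph{IEEE Trans. Signal Process.}, 2023, arXiv:2306.14663.
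\bibitem{YKY2} W.~Yata, K.~Kume, and I.~Yamada, ``Linearly involved generalized Moreau enhanced model with non-quadratic smooth convex data fidelity functions,'' arXiv:2509.03258, 2025.
\bibitem{condat} L.~Condat, ``A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms,'' \emph{J. Optim. Theory Appl.}, vol.~158, 2013.
\bibitem{vu} B.~C. V\~u, ``A splitting algorithm for dual monotone inclusions involving cocoercive operators,'' \emph{Adv. Comput. Math.}, vol.~38, 2013.
\bibitem{atenas} F.~Atenas, L.~Brice\~no-Arias, P.~Guerrero, and F.~Rold\'an, ``Primal-dual line search for splitting algorithms beyond Lipschitz continuity,'' arXiv:2611.37894, 2026.
\bibitem{BW} H.~H. Bauschke and X.~Wang, ``Firmly nonexpansive and Kirszbraun--Valentine extensions: a constructive approach via monotone operator theory,'' \emph{Contemp. Math.}, vol.~513, 2010.
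\bibitem{ZL} Y.-B. Zhao and D.~Li, ``Monotonicity of fixed point and normal mappings associated with variational inequality and its application,'' \emph{SIAM J. Optim.}, vol.~11, 2001.
\bibitem{DY} D.~Davis and W.~Yin, ``A three-operator splitting scheme and its optimization applications,'' \emph{Set-Valued Var. Anal.}, vol.~25, 2017.
\bibitem{robinson} S.~M. Robinson, ``An application of error bounds for convex programming in a linear space,'' \emph{SIAM J. Control}, vol.~13, 1975.
\bibitem{renegar} J.~Renegar, ``\,`Efficient' subgradient methods for general convex optimization,'' \emph{SIAM J. Optim.}, vol.~26, 2016.
\bibitem{mhammedi} Z.~Mhammedi, ``Efficient projection-free online convex optimization with membership oracle,'' in \emph{COLT}, 2022.
\bibitem{CP} A.~Chambolle and T.~Pock, ``A first-order primal-dual algorithm for convex problems with applications to imaging,'' \emph{J. Math. Imaging Vis.}, vol.~40, 2011.
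\bibitem{LV} I.~Loris and C.~Verhoeven, ``On a generalization of the iterative soft-thresholding algorithm for the case of non-separable penalty,'' \emph{Inverse Problems}, vol.~27, 2011.
\bibitem{nemirovsky} A.~S. Nemirovsky, ``Information-based complexity of linear operator equations,'' \emph{J. Complexity}, vol.~8, 1992.
\bibitem{WS} B.~Woodworth and N.~Srebro, ``Tight complexity bounds for optimizing composite objectives,'' in \emph{NeurIPS}, 2016.
\bibitem{PV} P.~P\'erez-Aros and E.~Vilches, ``An enhanced Baillon--Haddad theorem for convex functions defined on convex sets,'' \emph{Appl. Math. Optim.}, vol.~83, 2021.
\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd~ed. Springer, 2017.
\end{thebibliography}

\end{document}
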